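# When Correct Confidence Hurts: The Limits of Imitating Reweighted Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence-based imitation learning reweights demonstrations by their quality and imitates the resulting state-action distribution. Prior work concentrates on estimating the confidence. We ask what can be guaranteed when the confidence is already correct, meaning that it is nondecreasing in the true return. In a stochastic environment, no imitation algorithm can guarantee even the demonstrators' own return. If the confidences differ by at most a factor $K$, the largest fraction that can be guaranteed is $\Theta(1/\sqrt K)$, with constants independent of the horizon and the size of the environment. For GAIL, AIRL and behavioral cloning, the guaranteed fraction is zero for every $K>1$. We then consider confidence that is affine in the return, with slope $\epsilon$. For a single demonstrator, behavioral cloning is locally the only algorithm that never does harm. For mixtures of demonstrators, an exact criterion divides environments into two classes. In one, all three algorithms lose $O(\epsilon^3)$. In the other, every algorithm can be made to lose $\Omega(\epsilon)$.

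## 1 Introduction

We study the step that follows confidence estimation in learning from demonstrations with varying optimality. Confidence-Aware Imitation Learning (CAIL), due to Zhang, Cao, Sadigh and Sui [1], multiplies the demonstrated state-action distribution $p_d$ by a confidence $\beta$. It regards $\beta p_d$ as the distribution of a new policy and passes it to an imitation algorithm of the user's choice. Its authors validate the learned confidence by showing that it increases with return. They attribute the weakness of their confidence-based baselines to inaccurate spacing of scores derived from ranks.

However, $\beta p_d$ need not be the distribution of any policy. A demonstration can earn a high return through good actions or through good luck, and reweighting amplifies both. The imitator cannot reproduce the luck, and it may take bad actions in the attempt. This suggests a question:

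> *If the confidence orders the demonstrations correctly, how much of the demonstrators' return can an imitator of $\beta p_d$ be sure to keep?*

We give the imitator the exact dynamics and the exact reweighted distribution, so that no loss is due to estimation. Our contributions are:

- We show that the best guaranteed fraction is $\Theta(1/\sqrt K)$, where $K$ bounds the ratio between confidences. The impossibility already appears with two steps and two demonstrators.
- We show that GAIL and AIRL can turn a nearly optimal demonstrator into a nearly worthless policy, even when the confidence is exactly affine in the return.
- For affine confidence, we characterize the algorithms that are safe with one demonstrator, and the environments in which first-order safety is possible with several.

## 2 Related Work

**Imitation Learning with Confidence.** 2IWIL [2] and CAIL [1] combine reweighting with GAIL [3] or AIRL [4]. We model these two imitators by the divergences they minimize [3, 5]. Our linear program in Section 4.3 is a multiplicative variant of the max-min program of Syed et al. [6].

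**Weighting by Return: Guarantees.** Cloning a single Markov policy with weights proportional to return does not lower its return [7, 8]. Russo [9] gives an exact improvement identity, which Lemma 2 adapts to an arbitrary output policy. He also points out that successful trajectories contain luck that cloning cannot reproduce, and he handles mixtures by taking the whole history as the state. Hong et al. [10] justify return weighting of mixed datasets in deterministic environments. Our Theorem 3 is a converse to the cloning guarantee. Theorem 4 identifies the property that deterministic and full-history environments share, and shows that it is necessary.

**Weighting by Return: Failures.** Particular methods that condition or weight on outcomes are known to fail [9–13]. Ghosh et al. [14] observe that an improvement step must be paired with a compatible projection. Swamy et al. [15] show that a moment matcher may take a bad action in order to reproduce sampling noise. Our corridor example uses their mechanism, with confidence in place of noise. To our knowledge, earlier work gives neither a bound against all imitators of a reweighted distribution nor a matching guarantee.

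## 3 Problem Setting

An *environment* consists of disjoint finite state sets $\mathcal S_1,\dots,\mathcal S_H$, finite action sets, an initial distribution on $\mathcal S_1$, and transition probabilities from each layer to the next. Every state is reachable. For a possible trajectory $\xi=(s_1,a_1,\dots,s_H,a_H)$, let $\phi(\xi)$ be the indicator vector of its state-action pairs. A reward is a vector $r\ge0$, and the return is $\eta(\xi)=\langle r,\phi(\xi)\rangle$. A discount factor can be absorbed into $r$.

Policies are Markov, and a policy is *positive* if it gives every action positive probability. We write
$$p_\pi=\mathbb E_\pi\phi,\qquad \eta_\pi=\langle r,p_\pi\rangle,\qquad \eta^*=\max_\pi\eta_\pi .$$
For a vector $x\ge0$, let $x(s)=\sum_a x(s,a)$ and $\pi_x(a|s)=x(s,a)/x(s)$, with an arbitrary choice when $x(s)=0$.

We use two standard facts.

- The occupancies $p_\pi$ form a polytope $\mathcal P$, the nonnegative solutions of the flow equations. Each $p\in\mathcal P$ is the occupancy of $\pi_p$ [16].
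- If $A$ is the advantage function of $\pi'$, then $\eta_\pi-\eta_{\pi'}=\langle A,p_\pi\rangle$. This is the performance difference lemma [17].

The demonstrations follow a finite mixture $P$ of policies, with one demonstrator drawn per trajectory. Their occupancy is $p_d=\mathbb E_P\phi\in\mathcal P$, and their expected return is $\eta_d=\langle r,p_d\rangle$.

## 4 Imitation with Correct Confidence

**Defining Correct Confidence.** A confidence $w(\xi)$ is *correct* if it is a nondecreasing function of $\eta(\xi)$. It has *contrast $K$* if, after rescaling, $1\le w\le K$ on all demonstrations. The reweighted distribution is
$$q=\frac{\mathbb E_P[w\phi]}{\mathbb E_P[w]}=\beta\,p_d,\qquad \beta(s,a)=\frac{\mathbb E_P[w\mid (s,a)\in\xi]}{\mathbb E_P[w]}.$$
Two examples are the *affine* confidence $1+\epsilon\eta$ and the *evenly spaced* confidence. The latter gives a trajectory the probability that an independent demonstration has lower return, counting ties as one half. It is the population version of the baseline labels in [1].

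Since $w$ is nondecreasing in $\eta$, their covariance is nonnegative. Hence
$$\langle r,q\rangle\ge\eta_d. \tag{1}$$
If $q$ belonged to $\mathcal P$, exact imitation would therefore be safe.

### 4.1 Imitators and Their Retention

An *imitator* $I$ is any map from an environment and a vector $q$ to a policy. It may depend on $K$ or $\epsilon$, but it does not see the reward. This is the information used by the inner problem of CAIL.

Behavioral cloning (BC) returns $\pi_q$. For positive $q$, the *$f$-imitator* returns a policy whose occupancy minimizes
$$\sum_{s,a}q(s,a)\,f\!\left(\frac{p(s,a)}{q(s,a)}\right)\qquad\text{over }p\in\mathcal P .$$
Here $f$ is continuous on $[0,\infty)$ and $C^3$ on $(0,\infty)$, with $f''>0$ and $f(1)=0$. AIRL corresponds to $f(x)=x\log x$. GAIL, without an entropy bonus, corresponds to $f(x)=x\log x-(1+x)\log\frac{1+x}{2}$.

The *retention* of an imitator is
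$$\mathrm{Ret}_I(K)=\inf\ \eta_{I(q)}/\eta_d .$$
The infimum is over all environments, rewards and mixtures with $\eta_d>0$, and all correct confidences of contrast $K$.

### 4.2 Theoretical Results

All proofs are in Appendix A.

**Theorem 1 (Optimal Retention).** *There is a universal constant $c>0$ such that, for all $K\ge1$,*
$$\max\Big\{\frac1K,\ \frac{c}{\sqrt K}\Big\}\ \le\ \sup_I\mathrm{Ret}_I(K)\ \le\ \frac{2}{1+\sqrt K}.$$
*The upper bound already holds with $H=2$, two demonstrators, deterministic transitions and a random initial state.*

**Remark 1.** The optimal retention is $\Theta(K^{-1/2})$ for large $K$ and $1-\Theta(K-1)$ near $K=1$. The bound $1/K$ comes from comparing $q$ and $p_d$ coordinate by coordinate. Improving it to $c/\sqrt K$ is the main work, and it uses both the Markov property and the monotonicity of the confidence.

**Theorem 2 (Collapse of Standard Imitators).**

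*(a) Fix $f$, numbers $\delta,\epsilon\in(0,1/3]$, and $K\ge1+\epsilon$. There are an environment, a reward and a single demonstrator with $\eta_d\ge(1-\delta)\eta^*$ for which the following holds. The $f$-imitator earns at most $\delta\eta^*$ under every correct confidence of contrast $K$ that weights the highest return at least $1+\epsilon$ times as much as the second highest. For GAIL and AIRL, a horizon $H=O(\delta^{-1}\epsilon^{-2}\log(K/\delta))$ suffices.*

*(b) For every $K>1$, BC and all $f$-imitators have retention zero.*

**Remark 2.** Part (a) covers evenly spaced confidence and affine confidence of any positive slope. Exact knowledge of the spacing between returns therefore does not prevent the failure.

The next two results concern affine confidence $w=1+\epsilon\eta$, where $0<\epsilon\le1$ and every trajectory has return in $[0,1]$. Let $\mathcal Q$ be the affine hull of the vectors $\phi(\xi)$. It contains every reweighted distribution.

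**Theorem 3 (Uniqueness of Cloning).** *Fix an environment and $\epsilon$. Call an imitator safe if $\eta_{I(q)}\ge\eta_d$ for every single positive demonstrator and every such reward. BC is safe. Conversely, there is a relatively open subset of $\mathcal Q$, containing the occupancy of every positive policy, on which every safe imitator coincides with BC.*

**Remark 3.** The first assertion is the known guarantee [7–9]. The converse says that, on this set, any use of the dynamics to correct the cloned policy harms some demonstrator.

For mixtures, the answer depends on the environment. Given a function $V$ on states, define the *luck* of a trajectory by
$$L_V(\xi)=\sum_{h=1}^H\Big(V(s_h)-\mathbb E[V(s_h)\mid s_{h-1},a_{h-1}]\Big).$$
For $h=1$, the expectation is over the initial state. An environment is *transparent* if, for every $V$ and every state $s$, the number $\mathbb E_\pi[L_V\mid s\in\xi]$ is the same for all positive policies $\pi$. In words, what a state reveals about past luck does not depend on who was acting.

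Let $\Delta_I(\epsilon,\alpha)$ be the supremum of $\eta_d-\eta_{I(q)}$ over rewards with returns in $[0,1]$, and over mixtures of policies whose action probabilities are all at least $\alpha$.

**Theorem 4 (Dichotomy).** *Fix an environment with at least two actions at each state.*

*(a) If it is transparent, then $\Delta_I(\epsilon,\alpha)=O(\epsilon^3)$ as $\epsilon\to0$, for each $\alpha>0$, whenever $I$ is BC or an $f$-imitator.*

*(b) Otherwise, there are $\alpha,c,\epsilon_0>0$ such that $\Delta_I(\epsilon,\alpha)\ge c\epsilon$ for every imitator $I$ and all $\epsilon\le\epsilon_0$. Mixtures of at most two demonstrators suffice.*

**Remark 4.** The constants here depend on the environment. Deterministic environments with a fixed initial state are transparent, because $L_V=0$. So are environments whose state records the history, because the state determines all past luck.

### 4.3 An Explicit Imitator with Positive Retention

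The imitator attaining $c/\sqrt K$ comes from a minimax argument. A weaker guarantee is available from one linear program:
$$\text{maximize } t\quad\text{subject to}\quad p\in\mathcal P,\quad p\ge t\,q .$$
The pair $p=p_d$, $t=\mathbb E_P[w]/\max w$ is feasible. By (1) and $r\ge0$, the solution earns at least
$$\frac{\mathbb E_P[w]}{\max w}\,\eta_d\ \ge\ \frac{\eta_d}{K}. \tag{2}$$
Evenly spaced confidence has mean $1/2$ and is at most $1$. With that confidence, this imitator keeps at least half of the demonstrators' return in every environment.

## 5 Examples

The following environments give the negative results in Theorems 1 and 2.

**Doors.** The initial state is *lucky* with probability $\nu$ and *unlucky* otherwise. The lucky state pays $1+\iota$, for a small $\iota>0$. From either state, the agent chooses room $0$ or room $1$. It then opens one of $n$ doors. Doors in a hidden set $D$ pay $1$, and the others pay nothing.

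There are two equally likely demonstrators, indexed by $i\in\{0,1\}$. Demonstrator $i$ enters room $i$ when unlucky and room $1-i$ when lucky. In room $i$ it opens a uniformly random door in $D$. In room $1-i$ it opens a uniformly random door outside $D$.

Lucky demonstrations thus have the higher return but always open a wrong door. For example, take $\nu=1/2$, $n=4$ and $|D|=1$. Evenly spaced confidence weights the lucky demonstrations three times as much as the others. All four doors then look the same in $q$, and every imitator loses about a quarter of the return for some $D$.

**Corridors.** At the first step the agent either *works*, earning $1$, or *shirks*, earning $0$. It then enters one of two corridors, each consisting of $H-1$ states with a single action. It enters the left corridor with probability $1/2$ after working and $1/2+\tau$ after shirking. The left corridor pays $\delta/2$ in total, and the right one pays nothing. The demonstrator shirks with probability $\delta$.

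Correct confidence overrepresents the left corridor. An $f$-imitator pays for this mismatch at $H-1$ steps, and its only way to reduce the mismatch is to shirk.

**Chain.** There are $n$ stages. At each stage, *quit* ends the task with reward $1$. The action *go* advances with probability $1/2$ and otherwise ends the task with reward $0$. Passing all stages pays $R$. Finished episodes are padded with states that pay nothing. The demonstrator chooses its actions by fair coin flips.

## 6 Conclusion

**Summary.** Correct confidence does not guarantee that imitation matches the demonstrators. The best possible retention is $\Theta(1/\sqrt K)$, and the standard imitators retain nothing in the worst case. With affine confidence and mixed demonstrators, first-order safety is possible exactly in transparent environments.

**Limitations and Future Work.** We do not determine the optimal constant in Theorem 1, and we do not know an efficient imitator that attains $c/\sqrt K$. Our impossibility results concern imitators that see only the reweighted distribution. A learner with the unweighted data can match the demonstrators by ignoring the confidence.

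Our results also concern confidence that follows the return of whole trajectories. CAIL learns one value per state-action pair, so it can leave this class. For example, with $\beta\propto e^{\lambda r}$ and $\lambda>0$, AIRL maximizes $\lambda\eta_\pi-\mathrm{KL}(p_\pi\|p_d)$, as in [18], and so never falls below $\eta_d$. It remains open whether a ranking loss can be guaranteed to find a safe confidence of this kind.

## A Proofs

### A.1 Preliminaries

We write $\mathbb E[X;F]$ for $\mathbb E[X\mathbf 1_F]$. The first lemma limits the reward that can be collected in states of low value. Its part (b) is the classical energy inequality [19].

**Lemma 1.** *Let $V$ be the optimal value function of a reward $r\ge0$, and let $\kappa$ be the optimal return. Put*
$$Y=\max_h V(s_h),\qquad X_y=\sum_h r(s_h,a_h)\mathbf 1\{V(s_h)\le y\}.$$
*Under any mixture of policies, for $0<y\le y'$ and integers $n\ge1$:*

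*(a) $\Pr(Y>y)\le\kappa/y$;*

*(b) $\mathbb E X_y^n\le n!\,y^{n-1}\kappa$;*

*(c) $\mathbb E[X_y^4;\,Y>y']\le384\,y^4\kappa/y'$.*

*Proof.* It suffices to treat one policy. Let $\mathcal G_h$ be the history through $(s_h,a_h)$. By the Bellman inequality, $V(s_h)$ is a nonnegative supermartingale with initial mean $\kappa$. The maximal inequality gives (a).

Let $x_h$ be the $h$-th summand of $X_y$, and let $Z_h=\sum_{k\ge h}x_k$. Nothing is counted in $Z_h$ before the first $k\ge h$ with $V(s_k)\le y$. From that step on, the expected reward is at most $y$. Hence $\mathbb E[Z_h\mid\mathcal G_h]\le y$. Since $Z_h^n\le n\sum_{k\ge h}x_kZ_k^{n-1}$, induction on $n$ gives
$$\mathbb E[Z_h^n\mid\mathcal G_h]\le n!\,y^{n-1}\,\mathbb E[Z_h\mid\mathcal G_h]\le n!\,y^n .$$
Together with $\mathbb EZ_1\le\kappa$, the first inequality proves (b).

For (c), let $\sigma$ be the first step with $V(s_\sigma)>y'$, or $\infty$ if there is none. Let $S_h=x_1+\dots+x_h$, so that $X_y=S_{\sigma-1}+Z_\sigma$ on $\{\sigma<\infty\}$. The last display and (a) give $\mathbb E[Z_\sigma^4;\sigma<\infty]\le24y^4\kappa/y'$. Also,
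$$S_{\sigma-1}^4\mathbf 1\{\sigma<\infty\}=\sum_h(S_h^4-S_{h-1}^4)\,\mathbf 1\{h<\sigma<\infty\}.$$
The $h$-th increment is $\mathcal G_h$-measurable and vanishes unless $V(s_h)\le y$. In that case the maximal inequality gives $\Pr(h<\sigma<\infty\mid\mathcal G_h)\le y/y'$. So the sum has expectation at most $(y/y')\,\mathbb EX_y^4\le24y^4\kappa/y'$. Now use $(a+b)^4\le8(a^4+b^4)$. ∎

**Lemma 2.** *Let $q$ arise from a single positive demonstrator $\pi'$ with $w=1+\epsilon\eta$, and let $M=\mathbb E_{\pi'}w$. For every policy $\pi$,*
$$\eta_\pi-\eta_{\pi'}=\frac M\epsilon\sum_s p_\pi(s)\frac{q(s)}{p_{\pi'}(s)}\sum_a\frac{\big(\pi(a|s)-\pi'(a|s)\big)\big(\pi_q(a|s)-\pi'(a|s)\big)}{\pi'(a|s)} .$$

*Proof.* Let $A$ be the advantage function of $\pi'$. Given the state, the action is independent of the past. Hence $\mathbb E[w\mid s,a]=\mathbb E[w\mid s]+\epsilon A(s,a)$. These two conditional expectations equal $Mq(s,a)/p_{\pi'}(s,a)$ and $Mq(s)/p_{\pi'}(s)$. Therefore
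$$\epsilon A(s,a)=M\frac{q(s)}{p_{\pi'}(s)}\Big(\frac{\pi_q(a|s)}{\pi'(a|s)}-1\Big).$$
Apply the performance difference lemma, and subtract $\sum_a\pi'(a|s)A(s,a)=0$ at each state. ∎

For positive $\pi'$, the matrix $G_{\pi'}=\mathbb E_{\pi'}[\phi\phi^\top]$ is invertible on the span of the vectors $\phi(\xi)$, and its inverse there is continuous in $\pi'$. For $q\in\mathcal Q$, define
$$e(q,\pi')=G_{\pi'}^{-1}(q-p_{\pi'}).$$

**Lemma 3.** *If $\|e(q,\pi')\|_\infty\le\epsilon/(3H)$, then there is a reward with values in $[0,1/H]$ for which the demonstrator $\pi'$ and the confidence $1+\epsilon\eta$ produce exactly $q$.*

*Proof.* Write $e=e(q,\pi')$ and $w_0=1+\langle e,\phi\rangle$. Then $\mathbb E_{\pi'}[w_0\phi]=q$, and summing over one layer gives $\mathbb E_{\pi'}w_0=1$. Take
$$r=\frac1{2H}+\frac{1+\epsilon/2}{\epsilon}\,e .$$
Its values lie in $[0,1/H]$ because $\epsilon\le1$, and $1+\epsilon\eta=(1+\epsilon/2)w_0$. ∎

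Finally, we use the decomposition of return into skill and luck (see [20]). Let $V$ and $A$ be the value and advantage functions of a policy $\bar\pi$ for any real vector $r$. Telescoping gives, on every trajectory,
$$\langle r,\phi\rangle=\langle r,p_{\bar\pi}\rangle+\langle A,\phi\rangle+L_V. \tag{3}$$
Under every policy $\pi$, we have $\mathbb E_\pi L_V=0$. We also have $\mathbb E_\pi[L_V\mid (s,a)\in\xi]=\mathbb E_\pi[L_V\mid s\in\xi]$, and this number depends on $\pi$ only at layers before $s$. Indeed, the later terms of $L_V$ have conditional mean zero, and the earlier terms are independent of $a$ given $s$.

### A.2 Proofs of the Theorems

#### Proof of Theorem 1 (Optimal Retention)

**Upper bound.** Use Doors with $|D|=\sigma n$, where $0<\sigma<1$, and set
$$\nu=\frac{1-\sigma}{1-\sigma+K\sigma}.$$
Lucky demonstrations have return $1+\iota$, and unlucky ones have return $1$. Give them confidences $K$ and $1$, respectively.

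Before normalization, in each room, a door in $D$ has weighted mass $(1-\nu)/(2\sigma n)$. A door outside $D$ has weighted mass $K\nu/(2(1-\sigma)n)$. These are equal by the choice of $\nu$. The first layer does not involve $D$ either, so $q$ is the same for all $D$ of this size.

Averaged over $D$, the imitator therefore earns $\nu(1+\iota)+\sigma$, while $\eta_d\ge1$. Let $\iota\to0$, and let $\sigma\to1/(1+\sqrt K)$ through rationals. Then $\nu\to1/(1+\sqrt K)$, which proves the bound.

**Lower bound.** The bound $1/K$ is (2). For the other bound, fix the environment and $q$. An *explanation* is a triple $(P,r,w)$ that produces $q$, where $w\in[1,K]$ is correct and $r$ is scaled so that $\eta_d=1$. We must find one $p\in\mathcal P$ with $\langle r,p\rangle\ge c/\sqrt K$ for all explanations. Below, $C$ denotes universal constants.

*Step 1: reduction to an averaged reward.* Write $M=\mathbb E_Pw\in[1,K]$, and let $M^*$ be the supremum of $M$ over all explanations. Each explanation satisfies $p_d\ge(M/K)q$. By compactness, some $p^*\in\mathcal P$ satisfies $p^*\ge(M^*/K)q$.

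For $i\ge0$, put $M_i=2^{-i}M^*$. Let class $i$ consist of the explanations with $M_i/2<M\le M_i$. We claim that, for a universal $c_0\in(0,1]$, some $p^{(i)}\in\mathcal P$ earns at least $c_0\,2^{i/4}/\sqrt K$ on every explanation in class $i$. Since rewards are nonnegative, the theorem then follows by taking
$$p=(1-2^{-1/4})\sum_{i\ge0}2^{-i/4}p^{(i)}.$$

By compactness, it suffices to prove the claim for finitely many explanations $(P_j,r_j,w_j)$ in class $i$. By the minimax theorem, it then suffices to show that every average $\bar r=\sum_j\lambda_jr_j$ has optimal return
$$\kappa\ge c_0\,2^{i/4}/\sqrt K. \tag{4}$$
A nonempty class has $2^i\le K$, so we may assume $\kappa\le1$.

Rescale the confidence of each explanation to $\omega=wM_i/M\in[1,2K]$. Then $\mathbb E_j[\omega\phi]=\tilde q:=M_iq$ for every $j$. Let $\mathbb E$ denote expectation when $j\sim\lambda$ and $\xi\sim P_j$, with $\eta$ and $\omega$ taken from explanation $j$. Define
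$$B=\langle\bar r,\tilde q\rangle=\mathbb E[\omega\eta]\ge1,\qquad z=\frac{\kappa K}{B}.$$
Since $p^*\ge(2^i/K)\tilde q$, we have $\kappa\ge2^iB/K$, that is, $z\ge2^i$.

Take $V$, $Y$ and $X_y$ from Lemma 1, applied to $\bar r$. Let
$$\Psi(y)=\sum_{(s,a):\,V(s)\le y}\bar r(s,a)\,\tilde q(s,a)\ \le\ B .$$
Because all the explanations share $\tilde q$, we can evaluate $\Psi$ in two ways:
$$\Psi(y)=\mathbb E_j[\omega X_y]\ \text{ for every }j,\qquad\quad \Psi(y)\ge\mathbb E[\omega\eta;\,Y\le y]. \tag{5}$$
For the second, expand $\bar r=\sum_j\lambda_jr_j$ and use $\tilde q=\mathbb E_j[\omega\phi]$ in the $j$-th term. We will bound $\Psi$ from both sides at a suitable level $v$.

*Step 2: choosing the level.* Let $\eta_j^\downarrow$ be the nonincreasing rearrangement, on $(0,1)$, of the return in explanation $j$. It has integral $1$. Define $t_j$ by $\int_0^{t_j}\eta_j^\downarrow=1/2$. Let $u$ be a median of $t_j$ under $\lambda$, and put $v=\kappa/u$.

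Lemma 1(a) gives $P_j(Y>v)\le u$. If $t_j\ge u$, it follows that $\mathbb E_j[\eta;Y>v]\le\int_0^u\eta_j^\downarrow\le1/2$. Such indices have $\lambda$-mass at least $1/2$, and $\omega\ge1$. So (5) gives
$$\Psi(v)\ge1/4. \tag{6}$$

*Step 3: high confidence forces high return.* Call $j$ *good* if $t_j\le u$ and $\mathbb E_j[\omega\eta]\le4B$. By Markov's inequality, the good indices have mass at least $1/4$. Let $F$ be the event that $j$ is good and $\omega>16B$.

Fix a good $j$, and let $t=P_j(\omega>16B)$. Correctness makes $\{\omega>16B\}$ an upper level set of $\eta$. Hence
$$\int_0^t\eta_j^\downarrow=\mathbb E_j[\eta;\,\omega>16B]\le\tfrac14 .$$
Thus $t<t_j$ and $\int_t^{t_j}\eta_j^\downarrow\ge1/4$. So $\eta_j^\downarrow\ge1/(4u)$ somewhere in $(t,t_j)$, and by monotonicity $\eta\ge1/(4u)$ on $F$. With (5), this gives
$$\mathbb E[\omega;\,F,\,Y\le y]\le4u\,\Psi(y),\qquad \mathbb E[\omega;F]\le4uB. \tag{7}$$
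Next, average the identity in (5) over the good indices and use $\mathbb E_jX_y\le\kappa$. We obtain
$$\Psi(y)\le16B\kappa+4\,\mathbb E[\omega X_y;F]. \tag{8}$$

*Step 4: a first estimate at all levels.* The Cauchy–Schwarz inequality, (7) and Lemma 1(b) give
$$\mathbb E[\omega X_y;F]\le(4uB)^{1/2}(2K\cdot2y\kappa)^{1/2}=4B\sqrt{zuy}.$$
For $y\ge v$ we have $\kappa\le\sqrt\kappa\le\sqrt{zuy}$. Combining this with (8) and $\Psi\le B$ yields
$$\Psi(y)\le32B\min\{1,zuy\}^{1/2}\qquad(y\ge v). \tag{9}$$

*Step 5: a sharper estimate at level $v$.* Partition $F$ into
$$F_0=F\cap\{Y\le v\},\qquad F_n=F\cap\{2^{n-1}v<Y\le2^nv\}\quad(n\ge1).$$
Put $\theta_n=zu\,2^nv=2^nz\kappa$. By (7) and (9),
$$\mathbb E[\omega;F_n]\le C\,uB\min\{1,\theta_n\}^{1/2}.$$
Use Lemma 1(b) for $n=0$ and Lemma 1(c) for $n\ge1$. Since $\omega\le2K$ and $\kappa K=zB$,
$$\mathbb E[\omega X_v^4;F_n]\le C\,Kv^4u\,2^{-n}=C\,v^4\,uB\,z^2/\theta_n .$$
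Hölder's inequality and $uv=\kappa$ now give
$$\mathbb E[\omega X_v;F_n]\le\mathbb E[\omega;F_n]^{3/4}\,\mathbb E[\omega X_v^4;F_n]^{1/4}\le C\kappa B\sqrt z\,\min\{\theta_n^{1/8},\theta_n^{-1/4}\}.$$
The numbers $\theta_n$ double at each step, so these minima have a universally bounded sum. By (6), (8) and $z\ge1$,
$$\tfrac14\le\Psi(v)\le C\kappa B\sqrt z=\frac{C\kappa^2K}{\sqrt z}.$$
Since $z\ge2^i$, this proves (4). ∎

#### Proof of Theorem 2 (Collapse of Standard Imitators)

**(a)** Use Corridors with $\tau=\epsilon/14$. The possible returns are $0<\delta/2<1<1+\delta/2$. Working is optimal, so $\eta^*=1+\delta/4$ and $\eta_d\ge(1-\delta)\eta^*$.

Let $q_S$ and $q_L$ be the reweighted probabilities of shirking and of the left corridor. Correctness and the contrast bound give $\delta/K\le q_S\le\delta$. The reweighted probability of the left corridor is at least $\frac{1+\epsilon}{2+\epsilon}$ given work, and at least $1/2$ given shirking. Hence
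$$q_L\ge\frac12+(1-\delta)\frac{\epsilon}{2(2+\epsilon)}\ge\frac12+2\tau .$$

Write $d(y\|t)=tf(y/t)+(1-t)f\big(\frac{1-y}{1-t}\big)\ge0$. A policy that shirks with probability $x$ has objective
$$d(x\|q_S)+(H-1)\,d\big(\tfrac12+\tau x\,\big\|\,q_L\big).$$
We have $\partial_yd(y\|t)=f'(y/t)-f'\big(\frac{1-y}{1-t}\big)$, and $\frac12+\tau x\le q_L-\tau$ for all $x\in[0,1]$. So the second term of the objective has derivative in $x$ at most $-(H-1)\Gamma$, where
$$\Gamma=\tau\big(f'(1+\tau)-f'(1-\tau)\big)>0 .$$
Comparing the minimizer $x$ with $1$ gives
$$(H-1)\,\Gamma\,(1-x)\le C_0:=\max_{\delta/K\le t\le\delta}d(1\|t).$$
If $H-1\ge2C_0/(\delta\Gamma)$, then $1-x\le\delta/2$, and the imitator earns at most $\delta\le\delta\eta^*$. For GAIL and AIRL, $\Gamma=\Omega(\epsilon^2)$ and $C_0=O(\log(K/\delta))$.

We also check Remark 2. Evenly spaced confidence has contrast $5/\delta$ here, and its top two values have ratio at least $3/2$. Affine confidence of positive slope has finite contrast and a ratio greater than $1$, neither of which depends on $\tau$ or $H$.

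**(b)** For $f$-imitators, take $\epsilon=\min\{K-1,1/3\}$ and let $\delta\to0$ in part (a).

For BC, use Chain. Give confidence $K$ to positive returns and $1$ to zero return. At every stage, $\mathbb E[w\mid\text{quit}]=K$ and $\mathbb E[w\mid\text{go}]\le(1+K)/2$. BC therefore chooses *go* with probability at most
$$b=\frac{1+K}{1+3K}<\frac12 .$$
It earns at most $1+R(b/2)^n$, while $\eta_d\ge R\,4^{-n}$. Let $R\to\infty$, and then let $n\to\infty$. ∎

#### Proof of Theorem 3 (Uniqueness of Cloning)

For $\pi=\pi_q$, every term in Lemma 2 is nonnegative, so BC is safe.

Let $\mathcal U$ be the set of positive $q\in\mathcal Q$ with $\|e(q,\pi_q)\|_\infty<\epsilon/(3H)$. It is relatively open. It contains the occupancy of every positive policy, since $e$ vanishes there.

Fix $q\in\mathcal U$, and let $\pi$ be the output of a safe imitator. For small $t>0$, the policy $\pi'=\pi_q+t(\pi-\pi_q)$ is positive and satisfies the hypothesis of Lemma 3. So $q$ arises from the demonstrator $\pi'$ and some admissible reward. For that reward, the inner sum in Lemma 2 equals
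$$-t(1-t)\sum_a\frac{\big(\pi(a|s)-\pi_q(a|s)\big)^2}{\pi'(a|s)}. \tag{10}$$
Safety forces $\pi(\cdot|s)=\pi_q(\cdot|s)$ whenever $p_\pi(s)>0$. Since $\pi_q$ is positive and every state is reachable, induction over the layers gives $\pi=\pi_q$. ∎

#### Proof of Theorem 4 (Dichotomy)

**A common expansion.** Let $P$ be a mixture of policies with action probabilities at least $\alpha$. Then $p_d$ lies in a fixed compact set of positive points of $\mathcal P$. Put $\bar\pi=\pi_{p_d}$, with value function $V$ and advantage function $A$. Let $\mathcal P_0$ and $\mathcal Q_0$ be the linear spaces parallel to $\mathcal P$ and $\mathcal Q$. With $M=1+\epsilon\eta_d\in[1,2]$, we have
$$q-p_d=\frac\epsilon M\operatorname{Cov}_P(\eta,\phi)\in\mathcal Q_0 .$$

For BC and for $f$-imitators, the map $q\mapsto p_{I(q)}$ fixes $p_d$ and is $C^2$ near it. For BC, the map is rational. For an $f$-imitator, apply the implicit function theorem to the optimality condition $f'(p/q)\perp\mathcal P_0$. Linearizing this condition shows that the derivative of the map is the orthogonal projection onto $\mathcal P_0$, in the inner product with weights $1/p_d$.

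In either case, let $\Pi$ denote the derivative at $p_d$. Suppose that
$$\langle A,\Pi y\rangle=\langle A,y\rangle\qquad\text{for all }y\in\mathcal Q_0. \tag{11}$$
Then the performance difference lemma and Taylor's theorem give, uniformly over mixtures and rewards,
$$\eta_{I(q)}-\eta_d=\frac\epsilon M\operatorname{Cov}_P\big(\eta,\langle A,\phi\rangle\big)+O\big(\epsilon^2\|A\|\big). \tag{12}$$

For BC, (11) holds in every environment. Indeed,
$$\langle A,p_{\pi_q}\rangle=\sum_s\frac{p_{\pi_q}(s)}{q(s)}\sum_aq(s,a)A(s,a).$$
At $q=p_d$, each ratio equals $1$ and each inner sum vanishes. Differentiating gives (11).

**(a)** By transparency, $\ell_V(s)=\mathbb E_\pi[L_V\mid s\in\xi]$ does not depend on the positive policy $\pi$. Hence
$$\mathbb E_P[L_V\phi]=\mathbb E_{\bar\pi}[L_V\phi]=p_d\ell_V ,$$
where $p_d\ell_V$ has entries $p_d(s,a)\ell_V(s)$. The same holds for every function $V'$ on states. Moreover, $\langle A,p_d\ell_{V'}\rangle=0$, because $\sum_ap_d(s,a)A(s,a)=0$ at every state.

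We verify (11) for $f$-imitators. The covariance matrix of $\phi$ under $\bar\pi$ has range $\mathcal Q_0$. So each $y\in\mathcal Q_0$ equals $\operatorname{Cov}_{\bar\pi}(\langle r',\phi\rangle,\phi)$ for some real vector $r'$. Let $V'$ and $A'$ be the corresponding value and advantage functions of $\bar\pi$. By (3),
$$y=\operatorname{Cov}_{\bar\pi}\big(\langle A',\phi\rangle,\phi\big)+p_d\ell_{V'} .$$
The first term is the derivative at $t=0$ of the occupancy of the policy $\bar\pi(1+tA')$, so it lies in $\mathcal P_0$. The second term is orthogonal to $\mathcal P_0$ with weights $1/p_d$, because
$$\sum_sp_\pi(s)\,\ell_{V'}(s)=H\,\mathbb E_\pi L_{V'}=0\qquad\text{for every positive }\pi .$$
Thus $y-\Pi y=p_d\ell_{V'}$, and (11) follows.

Now substitute (3) into (12). The luck term contributes $\langle A,p_d\ell_V\rangle=0$, so the covariance equals $\operatorname{Var}_P\langle A,\phi\rangle$. Every trajectory is at least $\alpha^H$ times as likely under $P$ as under $\bar\pi$. Under $\bar\pi$, the advantages are martingale differences. Therefore
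$$\operatorname{Var}_P\langle A,\phi\rangle\ge\alpha^H\sum_{s,a}p_d(s,a)A(s,a)^2 .$$
It follows that, for positive constants $c'$ and $C'$,
$$\eta_{I(q)}-\eta_d\ge c'\epsilon\|A\|^2-C'\epsilon^2\|A\|\ge-\frac{C'^2}{4c'}\,\epsilon^3 .$$

**(b)** We first construct an instance that harms BC. Choose a function $V_0$, a state $s^*$ and positive policies $\pi_0,\pi_1$ for which the numbers $\ell_i=\mathbb E_{\pi_i}[L_{V_0}\mid s^*\in\xi]$ differ. These numbers do not depend on the policies at $s^*$. So we may arrange that $\pi_0(a^*|s^*)\ne\pi_1(a^*|s^*)$ for some action $a^*$. Let $P$ be the equal mixture of the two policies, and let $2\alpha$ be their smallest action probability.

Set $A_0(s^*,a)=\mathbf 1\{a=a^*\}-\bar\pi(a^*|s^*)$, and $A_0=0$ at all other states. Let $\mu\in(0,1)$ be the posterior probability of $\pi_0$ given a visit to $s^*$. Then
$$\mathbb E_P\big[L_{V_0}\langle A_0,\phi\rangle\big]=p_d(s^*)\,\mu(1-\mu)\,(\ell_0-\ell_1)\big(\pi_0(a^*|s^*)-\pi_1(a^*|s^*)\big)\ne0 .$$
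Replacing $V_0$ by $-V_0$ if necessary, we make this quantity negative. Define
$$r_0(s,a)=V_0(s)-\mathbb E[V_0(s')\mid s,a]+tA_0(s,a),$$
where the expectation is zero in the last layer. Under $\bar\pi$, this vector has value function $V_0$ and advantage function $tA_0$. By (3), we can fix a small $t>0$ such that
$$\operatorname{Cov}_P\big(\langle r_0,\phi\rangle,\langle tA_0,\phi\rangle\big)=-c_1<0 .$$
Take $r=\frac1{2H}+\theta r_0$, where $\theta>0$ is small enough that $0\le r\le1/H$. Let $q$ be the resulting reweighted distribution. By (12), for each fixed $\theta$ and all small $\epsilon$,
$$\eta_{\pi_q}\le\eta_d-c_1\theta^2\epsilon/3 .$$

Now let $I$ be any imitator. Put $\pi=I(q)$ and $d(s)=\|\pi(\cdot|s)-\pi_q(\cdot|s)\|_2$. The performance difference lemma gives
$$|\eta_\pi-\eta_{\pi_q}|\le C_1\theta\max_sp_\pi(s)\,d(s),$$
with $C_1$ independent of $\theta$, $\epsilon$ and $I$. Set $c_2=c_1/(6C_1)$. Either $I$ loses at least $c_1\theta^2\epsilon/6$ on this instance, and we are done, or some state $s$ satisfies
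$$p_\pi(s)\,d(s)\ge c_2\theta\epsilon .$$

In the second case, we construct another instance with the same $q$. Let $\pi'$ agree with $\pi_q$ except at $s$, where
$$\pi'(\cdot|s)=\pi_q(\cdot|s)+t'\big(\pi(\cdot|s)-\pi_q(\cdot|s)\big),\qquad t'=\frac{c_2\theta\epsilon}{2d(s)}\le\frac12 .$$
The differences $q-p_d$, $\pi_q-\bar\pi$ and $\pi'-\pi_q$ are all $O(\theta\epsilon)$, with constants independent of $\theta$, $\epsilon$ and $I$. So for small $\theta$, the action probabilities of $\pi'$ are at least $\alpha$, the ratio $q(s)/p_{\pi'}(s)$ is at least $1/2$, and $\|e(q,\pi')\|_\infty\le C_2\theta\epsilon$ for another such constant $C_2$. Fix $\theta$ this small, with $C_2\theta\le1/(3H)$, and then choose $\epsilon_0$.

By Lemma 3, the same $q$ arises from the single demonstrator $\pi'$ and an admissible reward. The imitator again outputs $\pi$. Only the state $s$ contributes to the sum in Lemma 2. By (10), the loss on this second instance is at least
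$$\frac1\epsilon\cdot p_\pi(s)\cdot\frac12\cdot\frac{t'}2\,d(s)^2=\frac{c_2\theta}{8}\,p_\pi(s)\,d(s)\ \ge\ \frac{c_2^2\theta^2}{8}\,\epsilon .$$
In both cases the loss is at least $c\epsilon$, with $c>0$ independent of $I$ and $\epsilon$. ∎
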